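# Link Lifetime and Efficient Exploitation of Limited Memory in Quantum Entanglement Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Promponas, Valls and Tassiulas gave a throughput optimal policy (MEW) for a quantum switch that shares $M$ memories among $N$ clients and whose link-level entanglements (LLEs) last one slot. MEW takes exponential time. We ask what fraction of the capacity region can be guaranteed with polynomial time per slot and polynomial backlog.

Let every request involve $k$ clients and every LLE last $\tau$ slots, with $k$ and $\tau$ fixed. Our hardness results assume the randomized Satisfiability Hypothesis, and our policies are unconditional. In the limit where LLE successes are rare ($\tau Mp_{\max}\to0$), the best fraction is exactly
$$\beta(k,\tau)=\frac{k!\binom{\tau-1}{k-1}}{\tau^k-(\tau-1)^k}.$$
This is zero when $\tau<k$, which includes the original model, and $2/3$ when $k=\tau=2$. For arbitrary success probabilities, a positive constant fraction can be guaranteed if and only if $k=2$ and $\tau\ge2$.

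## I. Introduction

A quantum switch entangles remote processors in two steps. It creates LLEs with its clients, and then it measures its own qubits to turn several LLEs into one end-to-end entanglement. Each attempt and each stored LLE occupies a memory. A switch with few memories must therefore choose its clients before it knows which attempts will succeed.

Promponas, Valls and Tassiulas [1] introduced this problem under the assumption that LLEs last one slot (see also [2]). Their policy MEW supports the whole capacity region by examining every allocation. Their policy MEW2 runs in polynomial time, but it needs bipartite requests and attempts that never fail.

Later work has varied the decoherence model. The work in [3] compares one-slot LLEs with LLEs that never expire, and [4] obtains throughput optimal policies from a Markov decision process of exponential size. Srikant [5] gives a polynomial-time policy for bipartite requests when each client has its own buffer. Its guarantee depends on the link parameters and can be zero. Shared memories are studied in [6] with an age objective. For classical networks, Shah, Tse and Tsitsiklis [7] showed that high throughput, low delay and low complexity can be incompatible. These works do not determine how much of the capacity of a shared-memory switch an efficient policy can reach.

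We show that the answer depends on the LLE lifetime. A switch that can hold an LLE may wait for one success and then move its other memories to that client's partners. Choosing the partners only requires sorting. To profit from *simultaneous* successes, the switch must instead find a dense subgraph in advance. When successes are rare, simultaneous successes account for exactly the part of the capacity that efficient policies lose in the worst case.

Below, "efficient" means polynomial time per slot and polynomial backlog, and $\eta=\tau Mp_{\max}$, where $p_{\max}$ is the largest success probability. The contributions are as follows.

- For $\tau\ge k$, we give an efficient policy (SMW) that supports any fraction below $(1-2\eta)\beta(k,\tau)$. It uses neither the arrival rates nor the success probabilities (Section III-B).
- Under the randomized Satisfiability Hypothesis, no efficient policy supports $\beta(k,\tau)+\epsilon$, however small $\eta$ is. For $\tau<k$, even $2^{-(\log N)^{1-\epsilon}}$ is impossible (Section III-C).
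- For arbitrary success probabilities, bipartite requests and $\tau\ge2$, we give an efficient policy (SMW2) that supports an absolute constant fraction. Under the same hypothesis, no other pair $(k,\tau)$ admits a positive constant (Section IV).

Section V gives an unconditional example, with rare successes, in which SMW with $k$-slot LLEs carries order $M^{k-1}$ times the traffic that MEW can carry.

## II. Switch Model & Efficient Policies

### A. Switch model and operation

The switch has $N$ clients and $M\ge k$ memories. There are $R$ request types, and each type $r$ is a distinct set of $k\ge2$ clients. An attempt by client $u$ succeeds with rational probability $p_u\in(0,1]$. For a set $S$ of clients, write $p_S=\prod_{u\in S}p_u$. The switch starts with no LLEs, and slot $t=1,2,\dots$ has three steps.

*1) Memory allocation.* The switch chooses disjoint sets $H(t)$ and $F(t)$ with $|H(t)|+|F(t)|\le M$. The clients in $H(t)$ must have an unexpired LLE, which they keep. All other LLEs are discarded.

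*2) LLE generation.* Client $u\in F(t)$ obtains an LLE if $X_u(t)=1$. The *coins* $X_u(t)$, defined for all $u$ and $t$, are independent Bernoulli$(p_u)$ variables. An LLE created in slot $t$ expires at the end of slot $t+\tau-1$.

*3) Service.* The switch serves disjoint requests whose clients all have LLEs, which consumes those LLEs. We set $b_r(t)=1$ if type $r$ is served, and $b_r(t)=0$ otherwise.

Arrivals $A_r(t)$ are independent Bernoulli$(\lambda_r)$ variables, and
$$Q(t+1)=[Q(t)-b(t)]^++A(t),\qquad Q(1)=0.$$

The capacity region $\Lambda_\tau$ is the closure of the set of $\lambda\ge0$ for which some causal randomized policy has $\liminf_T\frac1T\sum_{t\le T}\mathbb E\,b_r(t)\ge\lambda_r$ for all $r$. It is convex. The model and region of [1] are the case $\tau=1$.

### B. Efficient policies

Fix $k$ and $\tau$. A policy is a randomized algorithm, and it may be given both the switch and a rational vector $\lambda$. It **efficiently supports a fraction $\alpha$** on a class of switches if:

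1. its running time in slot $t$ is polynomial in $t$ and the input length; and
2. for every switch in the class and every $\lambda\in\alpha\Lambda_\tau$,
$$\overline Q:=\sup_{T\ge1}\frac1T\sum_{t=1}^T\mathbb E\|Q(t)\|_1\le \mathrm{poly}(N,1/p_{\min}).\tag{1}$$

Requiring polynomial backlog follows [7]. The drift argument of [1] gives (1) for MEW when $\tau=1$ and $\alpha<1$ is fixed. Our hardness results do not apply to stability alone, which randomized search can achieve cheaply in classical networks [8].

The hardness results use the randomized form of the Satisfiability Hypothesis of Stearns and Hunt [9]. It is weaker than the recently refuted Exponential Time Hypothesis. See [10] for its status and equivalent forms.

**Assumption 1.** For every $\gamma>0$, no bounded-error randomized algorithm decides 3SAT on formulas with $m$ clauses in time $O(2^{m^{1-\gamma}})$.

## III. Capacity Region and the Threshold for Rare Successes

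Throughout, let
$$D=\tau^k-(\tau-1)^k,\qquad \beta=\beta(k,\tau)=\frac{k!}{D}\binom{\tau-1}{k-1},\qquad \eta=\tau Mp_{\max}.$$
The number $\beta$ is a birthday probability. It is the chance that $k$ uniform birthdays in a year of $\tau$ days are distinct, given that at least one falls on the first day.

### A. Capacity region

Given weights $w\ge0$ on the request types, define $V_w$ on sets of at most $k$ clients. If $|S|=k$, let $V_w(S)=w_S$ when $S$ is a request type, and $0$ otherwise. If $|S|<k$, let
$$V_w(S)=\max\Big\{\sum_{u\in F}V_w(S\cup\{u\}):\ F\cap S=\emptyset,\ |F|\le M-|S|\Big\}.\tag{2}$$
The maximum is attained by taking the largest terms. Let $\mathrm{top}_w(S)$ be a maximizing set with no zero terms, and define
$$\mathcal P=\Big\{\lambda\ge0:\ \sum_r \frac{w_r\lambda_r}{p_r}\le \frac{V_w(\emptyset)}{k!}\ \text{ for all } w\ge0\Big\}.$$

**Proposition 1** (Outer bound). *Every switch satisfies $\Lambda_\tau\subseteq D\mathcal P$. In particular, $\Lambda_1\subseteq\mathcal P$.*

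*Proof:* See Section VII-A.

### B. SMW: A sequential max-weight policy

*Sequential Max-Weight (SMW)* collects the LLEs of a request one at a time. It reallocates the free memories after every success.

> **Algorithm 1 (SMW).** Repeat the following round.
>
> **(S1)** Discard all LLEs. Set $w$ to the current queue vector, compute (2), and set $S=\emptyset$.
>
> **(S2)** In each slot, keep the LLEs of $S$ and let the clients in $\mathrm{top}_w(S)$ attempt. If any succeed, add one of them to $S$.
>
> **(S3)** If $|S|=k$, serve $S$ when it is a request type, and end the round. Also end the round if $S=\emptyset$ or if $\tau$ slots have passed. Otherwise return to (S2).

Only subsets of request types have nonzero value in (2). After these subsets are indexed once, (S1) takes $O(k2^kR)$ additions and comparisons.

**Theorem 1.** *Let $\tau\ge k$ and $0<\epsilon<(1-2\eta)\beta$. If $\lambda\in\big((1-2\eta)\beta-\epsilon\big)D\mathcal P$, then SMW satisfies*
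$$\overline Q\le 2\tau^{k+3}R^2/\epsilon .$$
*In particular, this holds for all $\lambda\in\big((1-2\eta)\beta-\epsilon\big)\Lambda_\tau$.*

*Proof:* See Section VII-B.

Since $\Lambda_1\subseteq\mathcal P$, we can compare SMW with MEW.

**Corollary 1.** *If $\tau\ge k$, SMW stabilizes every $\lambda\in c\Lambda_1$ with $0<c<(1-2\eta)\,k!\binom{\tau-1}{k-1}$.*

The coefficient $\binom{\tau-1}{k-1}$ also appears in the small-$p$ analysis of a single link that must succeed $k$ times within a window [11]. The stability argument is a frame-based version of the usual max-weight drift argument [12].

### C. SMW's guarantee cannot be improved

**Theorem 2.** *Suppose Assumption 1 holds. Fix $k\ge2$, $\tau\ge1$, $\eta_0>0$ and $\epsilon\in(0,1)$, and consider the switches with identical success probabilities and $\eta\le\eta_0$.*

*(a) No policy efficiently supports the fraction $\beta+\epsilon$.*

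*(b) If $\tau<k$, no policy efficiently supports the fraction $2^{-(\log N)^{1-\epsilon}}$.*

*Proof:* See Section VII-D.

Thus, on switches with $\eta\le\eta_0$, the supremum of the efficiently supportable fractions lies between $(1-2\eta_0)\beta$ and $\beta$. Part (b) applies to the model of [1] with bipartite requests. In the hard switches, $M$ grows with $N$ and $p=\Theta(1/M)$.

The proof builds on Manurangsi's hardness result for Densest $k$-Subgraph [13], which is not sufficient by itself. A hidden clique makes the best allocation hard to find, but a policy only has to perform well on arrival vectors inside the capacity region. The reduction must write down such a vector without knowing any clique. We therefore hide a distribution over many cliques whose $k$-wise marginals are almost all public.

**Proposition 2** (Hidden cliques with public marginals). *Fix $k\ge2$, $\gamma\in(0,1/4)$ and $\xi\in(0,1)$. There is a deterministic algorithm that takes a 3CNF formula with $m$ clauses, $m$ large, and runs in time $2^{m^{1-\gamma+o(1)}}$. It either correctly reports that the formula is unsatisfiable, or outputs a graph $G$ on $N$ vertices, an integer $K$ with $m\le K\le N$, and rational weights $q_r\in[0,1]$ on the $k$-cliques of $G$, such that:*

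*(i) $\sum_r q_r\ge(1-\xi)K^k/k!$.*

*(ii) If the formula is satisfiable, there is a random $K$-clique $C$ of $G$ with $\mathbb P(r\subseteq C)\ge q_r$ for every $r$.*

*(iii) If the formula is unsatisfiable, every set of at most $K$ vertices spans at most $\zeta\binom K2$ edges, where $\zeta=2^{-(\log N)^{1-4\gamma}}$.*

*Proof:* See Section VII-C.

Property (iii) is inherited from [13]. To obtain (i) and (ii), we first mask the formula so that a few local bits of a random solution reveal nothing about the witness. The masking uses ideas from zero-knowledge proofs [14], [15] and private circuits [16]. We prove the version that we need.

## IV. SMW2: Bipartite Requests and Arbitrary Success Probabilities

When $\eta$ is large, the switch has many LLEs at once, and following a single one wastes capacity. For bipartite requests we can follow many LLEs in parallel.

Let $\sigma_u=\min\{1,\tau p_u\}$. We use a variable $y_u\in[0,1]$ for each client, and a variable $x_{uv}\ge0$ for each ordered pair that forms a request type. Here $y_u$ represents the fraction of time that $u$ has a memory. The variable $x_{uv}$ represents the rate of serving $\{u,v\}$ with the LLE of $u$ being the older one. The constraints are
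$$\sum_u y_u\le M,\qquad \sum_v(x_{uv}+x_{vu})\le p_uy_u,\tag{3}$$
$$\frac{x_{uv}}{p_v}\le\sigma_uy_u,\qquad \sum_v\frac{x_{uv}}{p_v}\le M\sigma_uy_u.\tag{4}$$

Let $J$ be the largest power of two that is at most $\tau$. Let $L_u\ge1$ be the largest power of two that is at most $\min\{\tau/2,1/p_u\}$.

> **Algorithm 2 (SMW2).** Repeat the following round of $J$ slots.
>
> **(S1b)** Maximize $\sum_{u,v}Q_{\{u,v\}}x_{uv}/(p_up_v)$ subject to (3) and (4). Set $z_{uv}=x_{uv}/(p_v\sigma_uy_u)$, with $0/0=0$. Independently make each client $u$ an *anchor* with probability $y_u/10$. If there are more than $M$ anchors, idle for the round.
>
> **(S2b)** Each anchor $u$ divides the round into periods of $2L_u$ slots. In the first half of a period, it attempts until it succeeds and then keeps the LLE. If it succeeded, it is *ready* throughout the second half, even after the LLE is consumed. An unused LLE is discarded when the period ends.
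>
> **(S3b)** In each slot, each ready anchor $u$ *calls* each $v$ independently with probability $z_{uv}/10$. If the number of anchors plus the number of calls is at most $M$, all called non-anchors attempt.
>
> **(S4b)** Serve requests $\{u,v\}$ greedily, where $v$ is a successful non-anchor called only by $u$, and $u$ still has its LLE. Discard the unused LLEs of non-anchors.

This rounding follows the method of scaling down a fractional solution and deleting conflicts, as in [17].

**Theorem 3.** *Fix $k\ge2$ and $\tau\ge1$, and consider all switches with these parameters.*

*(a) If $k=2$ and $\tau\ge2$, SMW2 efficiently supports the fraction $1/3000$.*

*(b) If $k\ge3$ or $\tau=1$, then under Assumption 1 no policy efficiently supports a positive constant fraction.*

*Proof:* See Sections VII-E and VII-F.

The constant in (a) is not optimized. It does not depend on $N$, $M$, $\tau$ or the success probabilities. Part (b) shows that, for $k\ge3$, a constant guarantee such as that of Theorem 1 needs some restriction on the switch.

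## V. Numerical Examples

### A. Example 1: Values of the threshold

| $\beta(k,\tau)$ | $\tau=1$ | $\tau=2$ | $\tau=3$ | $\tau=4$ | $\tau=10$ |
|---|---|---|---|---|---|
| $k=2$ | 0 | 2/3 | 4/5 | 6/7 | 18/19 |
| $k=3$ | 0 | 0 | 6/19 | 18/37 | 216/271 |
| $k=4$ | 0 | 0 | 0 | 24/175 | 2016/3439 |

### B. Example 2: The gain over MEW

Arrange the clients in a forest with $k$ levels. Level 1 has $M$ clients, and each client at level $j<k$ has $M-j$ children. The request types are the root-to-leaf paths, so $R=M(M-1)\cdots(M-k+1)$. All attempts succeed with probability $p$.

Every request has its own leaf and $k-1$ non-leaf clients. An allocation therefore contains at most $M-k+1$ requests, and MEW has total rate at most $(M-k+1)p^k$.

Choosing the roots and then the children in (2) gives $V_w(\emptyset)\ge\sum_rw_r$. Hence $\mathcal P$ contains the vector with all entries $p^k/k!$. By Theorem 1, for $\tau\ge k$ SMW stabilizes uniform traffic of any total rate below $(1-2\eta)\binom{\tau-1}{k-1}Rp^k$. The ratio of the two rates is
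$$(1-2\eta)\binom{\tau-1}{k-1}M(M-1)\cdots(M-k+2).$$
For $k=\tau=2$, $M=20$ and $p=10^{-3}$, one extra slot of lifetime gives a ratio of $18.4$.

## VI. Conclusions

Under Assumption 1, we have determined the fraction of capacity that efficient policies can guarantee when successes are rare. We have also determined which pairs $(k,\tau)$ admit a constant fraction for arbitrary success probabilities. For bipartite requests, the one-slot lifetime assumed in [1] is the only lifetime that admits none. For $\tau\ge2$, the best constant over all bipartite switches lies between $1/3000$ and $(2\tau-2)/(2\tau-1)$, and its value remains open.

## VII. Appendix

### A. Proof of Proposition 1

The proposition follows from part (a) of the next lemma by letting $T\to\infty$.

**Lemma 1.** *Consider any policy and any horizon $T$.*

*(a) For all $w\ge0$, we have $\displaystyle\frac1T\sum_{t\le T}\sum_r \frac{w_r\,\mathbb E\,b_r(t)}{p_r}\le \frac{D}{k!}V_w(\emptyset)$.*

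*(b) Suppose every request type is a clique of a graph in which every set of at most $M$ clients spans at most $\zeta\binom M2$ edges, with $\zeta\le1$. Then $\displaystyle\frac1T\sum_{t\le T}\sum_r\frac{\mathbb E\,b_r(t)}{p_r}\le(\beta+\zeta)\frac{D M^k}{k!}$.*

*Proof:* A *pattern* is a sequence of slots $\mathbf t=(t_1\le\dots\le t_k)$ with $t_k-t_1<\tau$. Let $s_1<\dots<s_g$ be its distinct values and $a_1,\dots,a_g$ their multiplicities. Its *mass* is $\mu(\mathbf t)=1/(a_1!\cdots a_g!)$.

There are $D$ sequences in $\{t,\dots,t+\tau-1\}^k$ with minimum $t$, so the patterns with $t_1=t$ have total mass $D/k!$. Those with no repeated slot have total mass $\binom{\tau-1}{k-1}=\beta D/k!$.

Fix a pattern. A *$j$-record* is a tuple $(u_1,\dots,u_{a_1+\dots+a_j})$ of distinct clients such that each $u_i$ obtains an LLE in slot $t_i$ and belongs to $H(t)$ for $t_i<t\le s_j$. The only $0$-record is the empty tuple. Put
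$$Z_j(\mathbf t)=\sum_{j\text{-records}}V_w(S)/p_S,$$
where $S$ is the set of clients in the record.

Ordering the LLEs of a served request by creation time gives a pattern $\mathbf t$ and exactly $1/\mu(\mathbf t)$ of its $g$-records. Different services give different records, because they use different LLEs. Therefore
$$\sum_{t\le T}\sum_r\frac{w_rb_r(t)}{p_r}\le\sum_{\mathbf t:\,t_1\le T}\mu(\mathbf t)Z_g(\mathbf t).\tag{5}$$

Condition on the history up to and including the allocation in slot $s_{j+1}$. Write $F=F(s_{j+1})$ and $a=a_{j+1}$. A $j$-record with client set $S$ can be extended only if $S\subseteq H(s_{j+1})$. In that case $F\cap S=\emptyset$ and $|F|\le M-|S|$.

A tuple of $a$ distinct clients of $F$ succeeds with probability equal to the product of their $p_u$. The expected contribution of the record's extensions to $Z_{j+1}$ is thus at most
$$\frac1{p_S}\sum_{\text{distinct }v_1,\dots,v_a\in F}V_w(S\cup\{v_1,\dots,v_a\})\le\frac{V_w(S)}{p_S}.$$
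The inequality applies (2) successively to $v_a,\dots,v_1$. Hence $\mathbb EZ_g\le Z_0=V_w(\emptyset)$, and (5) gives (a).

For (b), count only records whose clients form a clique, and give each the value $1/p_S$. Then (5) holds with $w\equiv1$, and $Z_0=1$. Each step multiplies the expectation by at most the number of ordered $a$-cliques in $F$. That number is at most $M$ if $a=1$, and at most $\zeta M^a$ if $a\ge2$. So $\mathbb EZ_g\le M^k$ for patterns with no repeated slot, and $\mathbb EZ_g\le\zeta M^k$ for all others. Summing the masses gives (b). ∎

### B. Proof of Theorem 1

**Lemma 2.** *Suppose a policy works in rounds of at most $\tau$ slots. Each round starts with no LLEs and ignores the arrivals that occur during it. For a round, let $Q$ be the initial queue vector, $J$ the length, and $B_r$ the number of services of type $r$. Suppose that $\lambda_r\le\tau^kp_r$ for all $r$ and that, conditionally on the past,*
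$$\mathbb E\sum_r \frac{Q_r(B_r-J\lambda_r)}{p_r}\ge\epsilon\max_rQ_r\tag{6}$$
*for some fixed $\epsilon\in(0,1]$. Then $\overline Q\le2\tau^{k+3}R^2/\epsilon$.*

*Proof:* Let $A_r$ count the arrivals in the round, and let $Q'$ be the final queue vector. Since $Q_r'\le[Q_r-B_r]^++A_r$,
$$Q_r'^2-Q_r^2\le A_r^2+B_r^2+2Q_r(A_r-B_r).$$
The length $J$ is independent of the new arrivals. So $\mathbb EA_r=\lambda_r\mathbb EJ$ and $\mathbb EA_r^2\le\tau^2\lambda_r\le\tau^{k+2}p_r$.

The event $B_r\ge1$ requires each client of $r$ to have a coin equal to one in the next $\tau$ slots. So $\mathbb EB_r^2\le\tau^{k+2}p_r$. By (6), the expected change of $\sum_rQ_r^2/p_r$ over the round is at most
$$2R\tau^{k+2}-2\epsilon\|Q\|_1/R .$$

Summing over the first $T$ rounds shows that their expected initial backlogs add up to at most $TR^2\tau^{k+2}/\epsilon$. These rounds cover the first $T$ slots. Each has at most $\tau$ slots, during which the backlog grows by at most $\tau R$. Thus $\overline Q\le\tau^{k+3}R^2/\epsilon+\tau^2R$, which implies the claim. ∎

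Now consider a round of SMW, with $w=Q$. A *branch* is a sequence $(u_1,\dots,u_k)$ with $u_{i}\in\mathrm{top}_w(\{u_1,\dots,u_{i-1}\})$ for all $i$. By (2), $V_w(\emptyset)$ is the sum of $w_r$ over the branches whose clients form a request type $r$.

Fix such a branch and slots $1=t_1<\dots<t_k\le\tau$ of the round. Consider the event that each $u_i$ succeeds in slot $t_i$ and all other attempts up to slot $t_k$ fail. Its probability is at least $p_r(1-p_{\max})^{\tau M}\ge(1-\eta)p_r$, and on this event $r$ is served. These events are disjoint, so
$$\mathbb E\sum_r\frac{Q_rB_r}{p_r}\ge(1-\eta)\binom{\tau-1}{k-1}V_w(\emptyset)=(1-\eta)\beta\,\frac{DV_w(\emptyset)}{k!}.$$

The round continues past its first slot with probability at most $Mp_{\max}$, so $1\le\mathbb EJ\le1+\eta$. Hence $1-\eta\ge(1-2\eta)\mathbb EJ$. By the assumption on $\lambda$, the left side of (6) is at least $\epsilon DV_w(\emptyset)/k!$.

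Since $M\ge k$, induction in (2) gives $V_w(S)\ge(k-|S|)!\,w_r$ for $S\subseteq r$. Equality holds when $w$ is supported on $r$. The inequality yields (6), and the equality case yields $\lambda_r\le Dp_r\le\tau^kp_r$. Lemma 2 now gives the backlog bound. The last claim of the theorem follows from Proposition 1. ∎

### C. Proof of Proposition 2

Let $\mathrm{val}(\psi)$ be the largest fraction of the clauses of $\psi$ that one assignment satisfies. We use two known results.

**Dinur's PCP theorem** ([18], as stated in [13, Theorem 6]). *There are constants $\epsilon_0,d_0>0$ and a polynomial-time map from 3CNF formulas with $m$ clauses to 3CNF formulas $\phi$ with $m\,\mathrm{polylog}\,m$ clauses, in which each variable occurs in at most $d_0$ clauses. If the input is satisfiable, so is $\phi$. Otherwise $\mathrm{val}(\phi)\le1-\epsilon_0$.*

For a formula $\psi$ on $n$ variables, the graph $G_{\psi,\ell}$ has one vertex for each partial assignment to exactly $\ell$ variables. Two vertices are adjacent if they are consistent and together satisfy every clause all of whose variables they assign.

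**Manurangsi's theorem** [13, Theorem 7]. *For all $d,\epsilon>0$ there is $\delta>0$ such that the following holds. Let $\psi$ be a 3CNF formula on $n$ variables, each occurring in at most $d$ clauses, with $\mathrm{val}(\psi)\le1-\epsilon$. If $n^{3/4}/\delta\le\ell\le n/2$, then every subgraph of $G_{\psi,\ell}$ on $\binom n\ell$ vertices has edge density at most $2^{-\delta\ell^4/n^3}$.*

Apply Dinur's theorem to the input. By taking disjoint copies, we may assume that $\phi$ has at least $m$ clauses. Let $s=\lceil1/\gamma\rceil+1$.

**Step 1: Masking the formula.** Sums in Steps 1 and 2 are modulo two. Replace each variable $x$ of $\phi$ by bits $x_1,\dots,x_s$, called its *shares*. They represent the value $x_1+\dots+x_s$.

Consider a clause on $a\le3$ variables. A *table* is a function $\mathbb F_2^a\to\mathbb F_2$. Let $f$ be the truth table of the clause, and let $\mathbf x_i\in\mathbb F_2^a$ list the $i$th shares of its variables. The *gadget* of the clause has the following registers:

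- a table $U_{ij}$ for each row $i$ and column $j$ in $\{1,\dots,s\}$;
- a *mask* $W_i=(W_{i1},\dots,W_{is})$ for each row, consisting of $s$ tables;
- an output $O=(O_1,\dots,O_s)\in\mathbb F_2^s$.

Fix the constants $U_{01}=f$ and $U_{0j}=0$ for $j>1$. Impose the constraints
$$
\begin{aligned}
&\textstyle\sum_jW_{ij}=0 &&\text{for each } i, &&(7)\\
&U_{ij}(\cdot)=U_{i-1,j}(\cdot+\mathbf x_i)+W_{ij}(\cdot) &&\text{for each } i,j, &&(8)\\
&O_j=U_{sj}(0) &&\text{for each } j, &&(9)\\
&\textstyle\sum_jO_j=1. && &&(10)
\end{aligned}
$$
Constraints (7) and (8) imply $\sum_jU_{ij}(\cdot)=f(\cdot+\mathbf x_1+\dots+\mathbf x_i)$. Given (7)–(9), constraint (10) therefore holds exactly when the represented values satisfy the clause.

Each individual constraint involves tables $U_{ij}$ from at most one column. It also involves masks and shares from at most one row.

Write each constraint as a constant-size circuit, and convert it to 3CNF with one new variable per gate. Pad short clauses to three distinct variables by using new variables in both signs. The gate and padding variables belong to the gadget. Call the resulting formula $\psi$.

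The formula $\psi$ has $n$ variables, where $m\le n\le m\,\mathrm{polylog}\,m$. Each occurs in at least one clause and in a bounded number of clauses. Every clause of $\phi$ violated by the represented values forces a violated clause in its own gadget. So if the input is unsatisfiable, $\mathrm{val}(\psi)\le1-\Omega(1)$.

If the input is satisfiable, fix a satisfying assignment of $\phi$ and define a random satisfying assignment $\pi$ of $\psi$ as follows. Choose the shares uniformly subject to their sums. Choose the masks independently and uniformly subject to (7). Set the padding variables to zero, and compute all other variables from these.

**Step 2: Local views do not depend on the witness.** The *zone* of a variable $x$ of $\phi$ consists of its shares and all variables belonging to the gadgets of clauses that contain $x$. Zones have bounded size. A set $I$ of variables of $\psi$ is *scattered* if it meets every zone in fewer than $s$ variables.

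We construct a sampler for each scattered $I$. It uses only $\phi$, $I$ and $O(|I|)$ fair bits. If $\phi$ is satisfiable, its output has exactly the distribution of $\pi|_I$.

Call a register or share *exposed* if one of its bits is in $I$, or if it occurs in a constraint that has a gate variable in $I$. The exposed objects determine $\pi|_I$. Call a share $x_i$ *needed* if it is exposed, or if $W_i$ is exposed in the gadget of a clause containing $x$. The row and column property in Step 1 has two consequences.

- Each $x$ has fewer than $s$ needed shares. The needed shares are therefore independent uniform bits.
- Each gadget has a column $j^*$ in which no table $U_{ij^*}$ is exposed.

The sampler first draws the needed shares uniformly. Conditionally on *all* shares, the gadgets are independent. It thus suffices to generate the exposed registers of one gadget, with the correct conditional law, from the needed shares alone.

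Write $U_i^*=(U_{ij})_{j\ne j^*}$ and $W_i^*=(W_{ij})_{j\ne j^*}$. The $W_i^*$ are independent and uniform, and $W_i^*$ determines $W_i$ through (7). Process the rows $i=1,\dots,s$ in order.

- If $W_i$ is exposed, draw $W_i^*$ uniformly and compute $U_i^*$ by (8). All shares in $\mathbf x_i$ are needed, so they are available.
- If $W_i$ is not exposed, draw $U_i^*$ uniformly. This is the correct law: adding $W_i^*$ in (8) makes $U_i^*$ uniform and independent of the shares and the earlier rows.

Finally, compute $O_j$ for $j\ne j^*$ from (9), and $O_{j^*}$ from (10). This generates every exposed register. Only gadgets that meet $I$ need to be processed, so $O(|I|)$ random bits suffice.

**Step 3: The graph and the weights.** Let $\ell=\lceil n^{1-\gamma}\rceil$, $G=G_{\psi,\ell}$, $K=\binom n\ell$ and $N=2^\ell K$.

For a $k$-clique $r$, let $I(r)$ be the union of the domains of its members. If $I(r)$ is scattered, let $q_r$ be the probability that the sampler for $I(r)$ outputs an assignment agreeing with every member of $r$. Otherwise let $q_r=0$. Enumerating the random bits computes all weights in time $2^{O(\ell\log n)}=2^{m^{1-\gamma+o(1)}}$.

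Suppose the input is satisfiable. The restrictions of $\pi$ to all $\ell$-sets form a $K$-clique $C$. By Step 2, $q_r=\mathbb P(r\subseteq C)$ whenever $I(r)$ is scattered, which proves (ii).

It also follows that $\sum_rq_r$ equals the number of sets of $k$ distinct domains whose union is scattered. Draw $k$ domains independently and uniformly. Their union contains a given set of $s$ variables with probability at most $(k\ell/n)^s$. Only $O(n)$ such sets lie inside zones. So the domains are distinct and have scattered union with probability at least
$$1-k^2/K-O(n^{1-\gamma s})=1-o(1).$$
Thus (i) holds for large satisfiable inputs. The algorithm checks (i), and reports "unsatisfiable" if it fails.

If the input is unsatisfiable, Manurangsi's theorem bounds the density of every $K$-vertex subgraph by $2^{-\delta n^{1-4\gamma}}$. Since $\log N\le\ell\log(2n)=o(n)$, this is at most $\zeta$ for large $m$. Smaller sets can be extended to size $K$, so (iii) follows. ∎

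### D. Proof of Theorem 2

As in [7], we turn a policy into a decision procedure by simulating it.

**Lemma 3.** *Suppose a policy efficiently supports a fraction $\alpha$ on a class of switches. Consider inputs consisting of a switch in the class, a vector $\lambda$ and a number $g>0$, where the input length, $1/p_{\min}$ and $1/g$ are polynomial in $N$. Then the following cases can be distinguished in randomized polynomial time:*

*(Y) $\lambda\in\alpha\Lambda_\tau$.*

*(N) Every policy has $\frac1T\sum_{t\le T}\mathbb E\|b(t)\|_1\le\|\lambda\|_1-g$ for every $T$.*

*Proof:* Let $Y=\frac1T\sum_{t\le T}\|Q(t)\|_1$, which lies in $[0,RT]$. In case (Y), $\mathbb EY\le P(N)$ for a fixed polynomial $P$.

In case (N), $\mathbb E\|Q(t)\|_1\ge g(t-1)$, so $\mathbb EY\ge g(T-1)/2$. Choose a polynomial $T$ for which this is at least $P(N)+1$. By Chebyshev's inequality, $O(R^2T^2)$ independent simulations estimate $\mathbb EY$ to within $1/3$ with probability at least $0.9$. ∎

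Fix a small rational $\xi\le\min\{\eta_0,1/6\}$ and apply Proposition 2. The clients are the vertices of $G$, and the request types are its $k$-cliques. Set $M=K$, and give every client the success probability $p=\xi/(\tau M)$, so that $\eta=\xi$. Define
$$\lambda_r^*=(1-2\xi)Dp^kq_r,\qquad \Gamma=D(pM)^k/k!.$$
Here $\Gamma$ is a positive constant, and property (i) gives $\|\lambda^*\|_1\ge(1-3\xi)\Gamma$.

*Satisfiable formulas.* Give the memories permanently to a $K$-clique $C$. Keep every unexpired LLE, let all other clients of $C$ attempt, and serve requests as soon as possible.

Fix a request type $r\subseteq C$ and a slot $t\ge2\tau$. Consider the event that the coins of $C$ in slots $t-2\tau+1,\dots,t$ satisfy two conditions:

- exactly $k$ of them equal one, one for each client of $r$;
- these all lie in the last $\tau$ slots, and at least one lies in slot $t$.

There are $D$ such placements, so the event has probability at least $Dp^k(1-p)^{2\tau M}\ge(1-2\xi)Dp^k$. On this event, no LLE survives into slot $t-\tau+1$, and from then on fewer than $k$ LLEs exist until slot $t$. Hence $r$ is served in slot $t$. Averaging over the random clique in (ii) gives $\lambda^*\in\Lambda_\tau$.

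*Unsatisfiable formulas.* By (iii) and Lemma 1(b), every policy has expected total service rate at most $(\beta+\zeta)\Gamma$ over every horizon.

For part (a), we may decrease $\epsilon$ so that $\alpha=\beta+\epsilon$ is rational and at most one. Take $\gamma=1/5$, $\xi\le\epsilon/12$ and $\lambda=\alpha\lambda^*$. Then $\|\lambda\|_1\ge(\beta+3\epsilon/4)\Gamma$. Since $\zeta\to0$, large satisfiable formulas give case (Y), and large unsatisfiable formulas give case (N) with $g=\epsilon\Gamma/2$.

For part (b), we have $\beta=0$. Take $\gamma<\epsilon/4$, $\alpha=2^{-\lceil(\log N)^{1-\epsilon}\rceil}$ and $\lambda=\alpha\lambda^*$. Then $\|\lambda\|_1\ge\alpha\Gamma/2$ and $\zeta=o(\alpha)$. The same two cases arise with $g=\alpha\Gamma/4$, and $1/g=O(N)$.

In both parts, an efficient policy and Lemma 3 would decide 3SAT in randomized time $2^{m^{1-\gamma+o(1)}}$. This contradicts Assumption 1. ∎

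### E. Proof of Theorem 3(a)

*The constraints are valid.* Fix any policy and a horizon $T$. Let $y_u$ be the expected fraction of slots with $u\in H(t)\cup F(t)$. Let $x_{uv}$ be the expected number of services of $\{u,v\}$ per slot in which the LLE of $u$ is older, with ties broken by index. The memory limit and the count of LLEs created by $u$ give (3).

Call $u$ *live* in a slot if it has an LLE after the generation step. The expected fraction of slots in which $u$ is live is at most $\min\{y_u,\tau p_uy_u\}=\sigma_uy_u$.

Charge each service counted by $x_{uv}$ to the slot $t$ in which the LLE of $v$ was created. In that slot, $u$ is live, $v\in F(t)$ and $X_v(t)=1$. The last event is independent of the first two, so
$$\frac{x_{uv}}{p_v}\le\frac1T\sum_{t\le T}\mathbb P\big(u\text{ is live in slot }t,\ v\in F(t)\big).$$
Since $|F(t)|\le M$, this gives both parts of (4). By compactness, every $\lambda\in\Lambda_\tau$ satisfies $\lambda_{\{u,v\}}\le x_{uv}+x_{vu}$ for some feasible $(x,y)$.

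*The rounding loses a constant factor.* The definitions give
$$2L_u\mid J,\qquad 2L_u\le\tau,\qquad \sigma_u/4\le L_up_u\le\sigma_u.$$
In particular, no LLE expires before its period ends. By (4), $z_{uv}\le1$ and $\sum_vz_{uv}\le M$.

For the analysis, define readiness and calls through the coins, even in idle rounds. In the second half of a given period, an anchor $u$ is ready with probability $1-(1-p_u)^{L_u}$. This is at most $\sigma_u$, and at least $1-e^{-\sigma_u/4}\ge0.22\,\sigma_u$.

Fix $u,v$ with $x_{uv}>0$, and a slot $t$ in the second half of a period of $u$. The event $E$ that $u$ calls $v$ in slot $t$ has probability at least
$$\frac{y_u}{10}\cdot0.22\,\sigma_u\cdot\frac{z_{uv}}{10}=0.0022\,\frac{x_{uv}}{p_v}.$$
Conditionally on $E$, we bound the probabilities of four obstructions.

1. *Client $v$ is an anchor.* The probability is at most $0.1$.
2. *Another anchor calls $v$ in slot $t$.* By (3), the probability is at most $\sum_{u'}x_{u'v}/(100p_v)\le y_v/100\le0.01$.
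3. *In an earlier slot $t'$ of this period, $u$ called some $v'$ with $X_{v'}(t')=1$.* By (3), the probability is at most $L_u\sum_{v'}z_{uv'}p_{v'}/10\le L_up_u/(10\sigma_u)\le0.1$.
4. *The other anchors and the other calls in slot $t$ number at least $M-1$.* In expectation there are at most $M/10$ other anchors, $M/10$ other calls by $u$, and $M/100$ calls by other anchors. Since $M-1\ge M/2$, Markov's inequality gives probability at most $0.42$.

So with conditional probability at least $0.37$, no obstruction occurs. The event $E$ and the obstructions involve no link coin of slot $t$. If no obstruction occurs and $X_v(t)=1$, then $\{u,v\}$ is eligible in (S4b).

The greedy step might instead use another successful call by $u$ in slot $t$. To exclude this, extend obstruction 3 to the calls to clients $v'\ne v$ in slot $t$. It still covers at most $L_u$ slots, so its bound is unchanged, and it does not involve $X_v(t)$.

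Therefore $\{u,v\}$ is served in slot $t$, with $u$ as the anchor, with probability at least $0.0022\cdot0.37\,x_{uv}$. Half of the slots of the round qualify, so
$$\mathbb EB_{\{u,v\}}\ge J(x_{uv}+x_{vu})/2500 .$$

Let $\mathrm{LP}$ be the optimal value in (S1b). Serving only type $r$ achieves rate $p_r$, so $\mathrm{LP}\ge\max_rQ_r$. For $\lambda\in\Lambda_\tau/3000$, the left side of (6) is at least
$$J\Big(\frac1{2500}-\frac1{3000}\Big)\mathrm{LP}\ge\frac{\max_rQ_r}{15000}.$$
Proposition 1 gives $\lambda_r\le\tau^2p_r$, so Lemma 2 applies. The linear program has polynomial size, and hence SMW2 is efficient. ∎

### F. Proof of Theorem 3(b)

Theorem 2 covers $\tau=1$. Let $k\ge3$ and $\tau\ge2$, and suppose a policy efficiently supports a rational constant $\alpha\in(0,1]$.

Apply Proposition 2 with clique size $2$, $\gamma=1/5$ and $\xi=1/2$. This gives weights on the edges of $G$ with $\sum_eq_e\ge K^2/4$. Put
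$$\rho=\frac{\alpha}{2048\,\tau},\qquad c=\lceil\rho^2K\rceil,\qquad M=3cK.$$
For large $K$, we have $M\le4\rho^2K^2$. The switch has three kinds of clients:

- $c$ *copies* of each vertex of $G$, with success probability $\rho/c$;
- one *helper* for each edge of $G$, with success probability $K^{-2}$;
- $k-3$ *common* clients, with success probability one.

A request type consists of the helper of an edge, one copy of each endpoint, and all common clients. Give each of the $c^2$ types belonging to edge $e$ the rate $\rho^2q_e/(32K^2c^2)$. The resulting vector $\lambda^*$ satisfies $\|\lambda^*\|_1\ge\rho^2/128$.

*Satisfiable formulas.* Use rounds of two slots. Draw the random clique $C$, and let all copies of its vertices attempt in the first slot. Call a vertex *active* if one of its copies succeeds. The vertices of $C$ are active independently, each with probability in $[\rho/2,\rho]$.

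If more than $2\rho K$ vertices are active, idle in the second slot. Otherwise, keep a uniformly random successful copy of each active vertex. Let the common clients and the helpers of all pairs of active vertices attempt. This uses at most $2\rho K+2\rho^2K^2+k\le M$ memories for large $K$. If exactly one helper succeeds, serve its request.

Fix an edge $e\subseteq C$. Both endpoints are active with probability at least $\rho^2/4$. Given this, Chebyshev's inequality shows that at most $2\rho K$ vertices are active with probability at least $1/2$, for large $K$. The helper of $e$ is then the only successful helper with probability at least $K^{-2}/2$.

So edge $e$ is served at rate at least $\rho^2q_e/(32K^2)$ per slot. By symmetry, this rate is split equally among its $c^2$ types. Hence $\lambda^*\in\Lambda_\tau$.

*Unsatisfiable formulas.* Consider any policy, and charge each service to the slot $t$ in which its helper succeeded. There are two cases.

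1. *One of the two copies obtained its LLE in slots $t,\dots,t+\tau-1$.* At most $M$ helpers attempt in slot $t$, and they are chosen before the coins of these slots are revealed. For a given edge, some copy of an endpoint has a coin equal to one in these slots with probability at most $2\tau\rho$. The expected charge is at most $MK^{-2}\cdot2\tau\rho\le8\tau\rho^3$.

2. *Both copies obtained their LLEs in slots $t-\tau+1,\dots,t-1$.* The number of successful copy attempts in these slots is stochastically dominated by a Binomial$(\tau M,\rho/c)$ variable, whose mean is $3\tau\rho K\le K/2$. It therefore exceeds $K$ with probability $o(1)$. When it does not, (iii) leaves at most $\zeta K^2$ edges whose helpers can be charged. The expected charge is at most $K^{-2}(\zeta K^2+o(1)M)=o(1)$.

The expected total service rate over every horizon is thus at most $8\tau\rho^3+o(1)=\alpha\rho^2/256+o(1)$. On the other hand, $\|\alpha\lambda^*\|_1\ge\alpha\rho^2/128$. Lemma 3, with $\lambda=\alpha\lambda^*$ and $g=\alpha\rho^2/512$, now contradicts Assumption 1. ∎

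## References

[1] P. Promponas, V. Valls, and L. Tassiulas, "Full exploitation of limited memory in quantum entanglement switching," arXiv:2304.10602, 2023.

[2] P. Promponas, V. Valls, S. Guha, and L. Tassiulas, "Maximizing entanglement rates via efficient memory management in flexible quantum switches," *IEEE J. Sel. Areas Commun.*, 2024.

[3] V. Valls, P. Promponas, and L. Tassiulas, "On the capacity of the quantum switch with and without entanglement decoherence," arXiv:2407.19903, 2024.

[4] S. Bhambay, T. Vasantam, and N. Walton, "Optimal scheduling in a quantum switch," arXiv preprint, 2025.

[5] R. Srikant, "LP-based algorithms for scheduling in a quantum switch," arXiv:2603.27812, 2026.

[6] S. Mitrolaris, S. Banerjee, and S. Ulukus, "Age-based scheduling for a memory-constrained quantum switch," arXiv:2601.11698, 2026.

[7] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Inf. Theory*, 2011.

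[8] L. Tassiulas, "Linear complexity algorithms for maximum throughput in radio networks and input queued switches," *IEEE INFOCOM*, 1998.

[9] R. E. Stearns and H. B. Hunt III, "Power indices and easier hard problems," *Math. Systems Theory*, 1990.

[10] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, "ETH is dead, long live SH," arXiv:2611.02650, 2026.

[11] B. Davies, T. Beauchamp, G. Vardoyan, and S. Wehner, "Tools for the analysis of quantum protocols requiring state generation within a time window," *IEEE Trans. Quantum Eng.*, 2024.

[12] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[13] P. Manurangsi, "Almost-polynomial ratio Almost-ETH-hardness of approximating Densest $k$-Subgraph," arXiv:1611.05991v3, 2026. Earlier version in *STOC*, 2017.

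[14] C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra, "Low communication 2-prover zero-knowledge proofs for NP," *CRYPTO*, 1992.

[15] J. Kilian, E. Petrank, and G. Tardos, "Probabilistically checkable proofs with zero knowledge," *STOC*, 1997.

[16] Y. Ishai, A. Sahai, and D. Wagner, "Private circuits: Securing hardware against probing attacks," *CRYPTO*, 2003.

[17] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan, "Solving packing integer programs via randomized rounding with alterations," *Theory of Computing*, 2012.

[18] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.
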